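# A Deterministic Proof of the Error Bound for Generalized Nyström Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The generalized Nyström method estimates the leading singular vectors of a data matrix from a few of its rows and columns. Yun, Kim and Choi applied it to hashing and proved a high-probability error bound for uniform sampling, using matrix perturbation arguments and two applications of a concentration inequality. We give a short proof of their theorem, for all parameter values and with the same constants, that uses neither tool. The truncation rule bounds the norm of the computed vectors, and one expansion in an eigenbasis then bounds the error. The resulting inequality is stronger than the original and holds for every choice of rows and columns. The proof also shows that the original bound is never smaller than the Frobenius norm of the data matrix.**

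***Keywords*—CUR decomposition; deterministic error bound; generalized Nyström approximation; matrix projection; uniform sampling**

## I. Introduction

Hashing methods such as iterative quantization [1] begin by projecting the data onto a principal subspace. For a large data matrix, the singular value decomposition (SVD) that defines this subspace is expensive. Sampling-based methods replace it by the SVD of a small submatrix. Frieze, Kannan and Vempala [2] and Drineas, Kannan and Mahoney [3] analyzed such methods for non-uniformly sampled rows and columns. Kumar, Mohri and Talwalkar [4] treated uniform sampling for the Nyström approximation of a positive semi-definite matrix.

Yun, Kim and Choi [5] combined these lines of work. They sample the rows and columns of a rectangular matrix uniformly, discard the small singular values of the intersection, and form approximate left singular vectors. Their main theorem bounds the error of the resulting approximate projection with probability at least $1-\delta$.

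We show that this theorem follows from elementary linear algebra. A singular value can survive the truncation only if the threshold is at most the norm of the sampled submatrix. This comparison forces the row-sampling term of the bound to be large enough to cover the worst possible sample. We obtain (1) a self-contained proof of the theorem of [5] and (2) a smaller bound with no failure probability and no requirement on the number of sampled columns.

## II. Generalized Nyström Approximation

### A. Notation

Let $X\in\mathbb{R}^{m\times n}$ have columns $x_1,\dots,x_n$, and fix a target rank $k\ge1$. For a matrix $A$, we write $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for its singular values, $A_k$ for its SVD truncated to $k$ terms, and $A_k^\perp=A-A_k$. The spectral and Frobenius norms are $\|A\|_2$ and $\|A\|_F$. Since no singular value of $X$ exceeds $\|X\|_2$,

$$\|X\|_F^2\le\|X-X_k\|_F^2+k\|X\|_2^2. \tag{1}$$

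The induced norms $\|A\|_1$ and $\|A\|_\infty$ are the largest absolute column sum and row sum. An induced norm bounds every eigenvalue, so

$$\|A\|_2^2=\lambda_{\max}(A^\top A)\le\|A^\top\|_\infty\|A\|_\infty=\|A\|_1\|A\|_\infty. \tag{2}$$

### B. Generalized Nyström Method with Truncation

The method analyzed in [5] has a threshold parameter $\gamma>0$. Select $c$ distinct columns of $X$ and scale them by $\sqrt{n/c}$ to form $C\in\mathbb{R}^{m\times c}$. Select $r$ distinct rows of $C$ and scale them by $\sqrt{m/r}$ to form $W\in\mathbb{R}^{r\times c}$. Among the $k$ largest singular values of $W$, retain the positive ones that satisfy

$$\sigma_i^2(W)\ge\gamma\|C\|_1\|C\|_\infty, \tag{3}$$

and let $k'$ be their number. Thus $k'\le k$ and $k'\le r\le m$.

Let $\Sigma_{W,k'}$ be the diagonal matrix of retained singular values, and let $V_{W,k'}$ hold the corresponding orthonormal right singular vectors. The output is

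$$\widetilde U=CV_{W,k'}\Sigma_{W,k'}^{-1}\in\mathbb{R}^{m\times k'}, \tag{4}$$

and $X$ is approximated by the *matrix projection* $\widetilde U\widetilde U^\top X$, which is zero when $k'=0$. The columns of $\widetilde U$ need not be orthonormal.

### C. Previous Error Bound Analysis

The following is the theorem to be proved. We restore a transpose that is missing from its printed statement.

**Theorem 1** (Theorem 2 of [5]). *Let $\delta\in(0,1)$ and $\epsilon_1,\epsilon_2>0$. Suppose that $c\ge4k/\epsilon_1^2$ columns and $r\ge1/(\gamma^2\epsilon_2^2)$ rows are sampled uniformly without replacement. Put*

$$\alpha(u,v)=\frac{uv}{u+v-1/2}\cdot\frac{1}{1-1/(2\max\{u,v\})},\qquad \mathcal E=\frac{\sqrt2\,\|C_k^\perp\|_F}{\sqrt\gamma\,\|C\|_2}+\sqrt{k-k'},$$

$$\eta_1=\sqrt{\frac{\log(4/\delta)\,\alpha(c,n-c)}{c}},\qquad \eta_2=\sqrt{\frac{2\log(4/\delta)\,\alpha(r,m-r)}{r}}.$$

*Then, with probability at least $1-\delta$,*

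$$\|X-\widetilde U\widetilde U^\top X\|_F\le\|X-X_k\|_F+\sqrt{n\epsilon_1(1+\eta_1)}\,\max_i\|x_i\|+\{m\epsilon_2(1+\eta_2)+\mathcal E\}\|X\|_2. \tag{5}$$

If $C=0$, the quotient in $\mathcal E$ is undefined, and we allow it any nonnegative value (see also Remark 2).

The proof in [5], which is the only earlier one we know, splits the error at the intermediate matrix $CC_k^+X$, where $+$ denotes the pseudoinverse. One part is bounded by a perturbation theorem [3, Theorem 2] and a concentration inequality for sampled matrix products [4, Theorem 2]. The other requires a trace expansion, the argument of [3, Lemma 2], and the concentration inequality again. A union bound joins the two parts. None of these steps is used below.

Other analyses of the generalized Nyström method concern reconstruction from both the row and the column sketch, under different hypotheses. Mackey, Talwalkar and Jordan [6] and Chiu and Demanet [7] treat uniform sampling under incoherence assumptions. Nakatsukasa [8] and Epperly and Webber [9] give bounds for Gaussian sketches.

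We keep one idea from earlier work: truncation controls the inverse in (4). It appears in the ConstantTimeSVD algorithm of [3] and is also used in [5] and [7]. What we add is the comparison of the threshold with $\|W\|_2$, followed by a direct comparison of the error with $\|X\|_F$.

## III. Approximation Error Bound for Generalized Nyström with Arbitrary Sampling

### A. Main Theorem

We prove Theorem 1 in the following stronger form.

**Theorem 2.** *For every $X\in\mathbb{R}^{m\times n}$, every $\gamma>0$, and every choice of $c$ distinct columns and $r$ distinct rows,*

$$\|X-\widetilde U\widetilde U^\top X\|_F^2\le\|X-X_k\|_F^2+\left(\frac{m^2}{\gamma^2r}+k-k'\right)\|X\|_2^2. \tag{6}$$

Set $L=m/(\gamma r)$. We first bound $\widetilde U$ in terms of $L$, and then bound the error.

*1) Upper Bound for $\|\widetilde U\|_2$:*

**Lemma 1.** *If $k'\ge1$, then $1\le L$ and $\|\widetilde U\|_2^2\le L$.*

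*Proof:* Since a positive singular value is retained, $C\ne0$. By (2), (3), and the fact that deleting rows does not increase the spectral norm,

$$\gamma\|C\|_2^2\le\sigma_{k'}^2(W)\le\|W\|_2^2\le\frac mr\|C\|_2^2.$$

Comparing the two ends gives $1\le L$. The first inequality, together with (4) and $r\le m$, gives

$$\|\widetilde U\|_2^2\le\frac{\|C\|_2^2}{\sigma_{k'}^2(W)}\le\frac1\gamma\le L.\qquad\blacksquare$$

*2) Upper Bound for $\|X-\widetilde U\widetilde U^\top X\|_F$:*

*Proof of Theorem 2:* Let $q_1,\dots,q_m$ be an orthonormal eigenbasis of $\widetilde U\widetilde U^\top$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m\ge0$. For $i>k'$ we have $\lambda_i=0$. For $i\le k'$, Lemma 1 places both $1$ and $\lambda_i$ in $[0,L]$, so $(1-\lambda_i)^2\le L^2$ and $L^2-1\ge0$. Expanding both Frobenius norms in this basis gives

$$\|X-\widetilde U\widetilde U^\top X\|_F^2-\|X\|_F^2=\sum_{i=1}^{k'}\big[(1-\lambda_i)^2-1\big]\|X^\top q_i\|^2\le k'(L^2-1)\|X\|_2^2.$$

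This includes the case $k'=0$, where all three expressions vanish. Adding (1) and using $k'L^2\le rL^2=m^2/(\gamma^2r)$ yields (6). ∎

*Proof of Theorem 1:* The hypothesis on $r$ gives $m^2/(\gamma^2r)\le m^2\epsilon_2^2$. Taking square roots in (6) and using subadditivity of the square root, we obtain for every sample

$$\|X-\widetilde U\widetilde U^\top X\|_F\le\|X-X_k\|_F+\big(m\epsilon_2+\sqrt{k-k'}\big)\|X\|_2.$$

The right side of (5) equals this bound plus nonnegative terms. ∎

### B. Remarks on the Bound

**Remark 1** (Why randomness is unnecessary). Lemma 1 gives $m^2/(\gamma^2r)\ge k'L^2\ge k'$. By (1), the right side of (6) is therefore at least $\|X\|_F^2$. Hence the right side of (5) is at least $\|X\|_F$, the error of the zero approximation, for all admissible parameters. Both theorems limit the damage that a non-orthonormal $\widetilde U$ can cause, but neither certifies an accurate approximation. This observation does not affect the experiments of [5] or its separate column-sampling estimate [5, Theorem 3], which we neither use nor reprove.

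**Remark 2** (The sample $C=0$). We retain only positive singular values. This is automatic from (3) unless $C=0$, where the bound of [5] is undefined. One could instead count zero singular values in $k'$ and use a pseudoinverse in (4). Theorem 1 holds under that convention too.

Only the event $C=0$ needs checking. Let $p$ be the fraction of nonzero columns of $X$. On this event the error is $\|X\|_F\le\sqrt{pn}\max_i\|x_i\|$, so (5) holds if $p\le\epsilon_1(1+\eta_1)$. Suppose that $p$ is larger and that the event is possible, so that $p\le(n-c)/n$. Since $\alpha(c,n-c)\ge c(n-c)/n\ge cp$,

$$p^2>\epsilon_1^2\eta_1^2\ge\frac{4p}{c}\log(4/\delta).$$

The event then has probability at most $(1-p)^c\le e^{-pc}<\delta$.

## IV. Conclusions

The error bound of Yun, Kim and Choi follows from one chain of norm inequalities and one expansion in an eigenbasis. The argument applies to any selection of distinct rows and columns. It removes the condition on $c$, the column-norm term, the factor $1+\eta_2$, the term involving $C_k^\perp$, and the failure probability. It also shows that this bound does not distinguish uniform sampling from any other rule. Explaining the observed accuracy of uniform sampling calls for estimates of another kind, such as the incoherence-based bounds of [6] and [7].
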